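# Revealed preference with lattice points: indivisible goods, cost efficiency, and the limits of preference recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanier, Polisson, and Quah show that wasted quasilinear utility and additive cost inefficiency have the same minimum, the total money pump. They recover preferences from the minimizers of the first measure. We determine what can be recovered when the true utility is only known to minimize the second, and choice is among a fixed number $K+1\ge3$ of indivisible alternatives. Suppose prices are smoothly distributed and rapidly mixing and choices are interior. After $T$ observations the first set of minimizers has diameter $O((\log T)^2/T)$. We find the angular width of the second up to constant factors. It depends on how well the utility ratios are approximated by fractions, its order lies between $T^{-K/(K+1)}$ and $T^{-1/2}$, and both extremes occur. The same quantity is the local minimax rate for recovering the preferences of an exact additive maximizer with one budget. No price sequence improves on $T^{-K/(K+1)}$ for most utilities. In discrete choice with utilities in $[1,2]^K$, the best worst-case rate achievable by choosing the prices and the budget is $T^{-2/3}$, for every $K\ge2$.

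## 1 Introduction

Two models can explain exactly the same datasets and still differ in how much those datasets reveal about preferences. This paper measures that difference for the two models that rule out money pumps. One is quasilinear utility maximization. The other is maximization of a sum of per-period utilities subject to a single budget.

Consider two products and four periods, with at most one unit bought per period. Prices are $(2,10)$ in periods 1 and 2 and $(10,3)$ in periods 3 and 4. The consumer buys product 1 in period 1, product 2 in period 3, and nothing otherwise. If she is quasilinear, then she has both accepted and declined each product at the same price, so her utilities must be $(u_1,u_2)=(2,3)$. If instead she is allocating a budget of 5 across the four periods, then any utilities with $u_2>u_1>0$ explain her choices. She may like the second product a hundred times as much as the first.

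One might expect this gap to be an artifact of a short dataset, since one unit is a negligible part of a large budget. We show that, in relative terms, the gap grows polynomially with the number of observations.

### 1.1 Two sets of minimizers

Lanier, Polisson, and Quah (2024), henceforth LPQ, prove that
$$Q=A=\mathrm{TMP}.$$
Here TMP is the most an arbitrageur can earn by reordering the consumer's purchases. The number $Q$ is the minimum, over utility functions, of wasted quasilinear utility. The number $A$ is the minimum, again over utility functions, of the money overspent in reaching the attained level of additive utility. Write $\mathcal Q$ and $\mathcal A$ for the two sets of minimizers.

The recovery theorems and welfare bounds of LPQ concern $\mathcal Q$. An additive maximizer's utility belongs to the larger set $\mathcal A$. On a convex consumption space this matters little. Their Proposition C.1 shows that, outside two degenerate cases, each standard (concave, increasing, upper semicontinuous) element of $\mathcal A$ is a multiple of an element of $\mathcal Q$. They also give a two-observation example showing that convexity cannot simply be dropped.

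We find the size of $\mathcal A$ when there are $K+1\ge3$ alternatives. Normalize one utility to zero, so that a utility function is a vector $u\in\mathbb R^K$. For $u\neq0$ define $\rho_T(u)$ by
$$\frac1{\rho_T(u)}=\min_{q\in\mathbb Z^K\setminus\{0\}}\ \max\Big\{\sqrt{T|q|},\ \ T\operatorname{dist}(q,\mathbb Ru)\Big\}.\tag{1}$$
This number is large when a short integer vector points almost in the direction of $u$.

Our first theorem assumes smoothly distributed, rapidly mixing prices and interior choices, which need not be rational. It says that the angular width of $\mathcal A$ is within constant factors of $\rho_T(u)$ for every $u\in\mathcal A$, whereas $\mathcal Q$ has diameter $O((\log T)^2/T)$. With two products, the width of $\mathcal A$ has order $T^{-1/2}$ if the utility ratio is $3/2$ and order $T^{-2/3}$ if it is $\sqrt2$.

### 1.2 Rates of recovery

We then ask whether any method can learn an additive consumer's preferences faster, even with knowledge of her budget. The table gives the answers. Errors are measured up to the scale of utility. The results for random prices require Assumption 1 and a budget that keeps choices interior (Definition 2).

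| Consumer | Prices | Utilities | Order of the error |
|---|---|---|---|
| Quasilinear | random | any with interior choices | at most $(\log T)^2/T$ |
| Additive | random | worst case within $\rho_T(u)$ of $u$ | exactly $\rho_T(u)$ |
| Additive | random | the same, with rational ratios in $u$ | exactly $T^{-1/2}$ |
| Additive | random (no other prices do better) | all but a small fraction | exactly $T^{-K/(K+1)}$ |
| Additive, discrete choice | best design of prices and budget | worst case over $[1,2]^K$ | exactly $T^{-2/3}$ |

Every rate in the table is attained by the estimator of LPQ, which selects an element of $\mathcal Q$. Their point estimate is thus rate-optimal for the additive model. Their welfare bounds do not carry over: under the same conditions on random prices, the bounds exclude every rescaling of the true utility for all but a vanishing fraction of additive consumers.

### 1.3 Lattice points

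Here is the heuristic behind (1). Suppose the numbers of purchases of the alternatives change by an integer vector $z$. The least possible expenditure then changes by $v\cdot z$, where $v\in\mathcal Q$, plus a positive term of order $|z|^2/T$. The second term arises because larger substitutions must use less favorable periods.

A quasilinear consumer values the money she saves, so even a one-unit substitution is informative. For an additive consumer a substitution is informative only if it is affordable. To exclude a utility at angle $\delta$ from $v$, we need an integer vector with
$$|z|^2/T\ \lesssim\ -v\cdot z\ \lesssim\ \delta|z|.$$
Such vectors lie in a disc of radius $\delta T$ and thickness $\delta^2T$. Formula (1) gives the value of $\delta$ at which this disc begins to contain lattice points in all directions.

### 1.4 Related Literature

**Additive and quasilinear rationalization.** That both models are characterized by cyclical monotonicity follows from Browning (1989) and Brown and Calsamiglia (2007). LPQ extend the equivalence to measures of misfit, building on work of Afriat and of Allen and Rehbeck. Polisson and Quah (2013) emphasize that, with indivisible goods, revealed preference conclusions depend on whether unspent money has value. We quantify the consequences for recovery.

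**Preference recovery.** Mas-Colell (1978) and Chambers, Echenique, and Lambert (2021) recover preferences from a growing number of separate choice problems. Zadimoghaddam and Roth (2012) give learning guarantees for divisible goods. Our additive consumer solves one growing problem. The set $\mathcal Q$ consists of optimal transport potentials, and Ford (2026) bounds the diameter of such sets. Our bound on $\mathcal Q$ is a sample version of the strong convexity of the semi-discrete transport dual (Kitagawa, Mérigot, and Thibert, 2019), and it serves mainly as a benchmark. Finding elements of $\mathcal A$ is an inverse integer programming problem, a class studied computationally by Schaefer (2009). We know of no earlier rate for $\mathcal A$.

**Lattice points in convex bodies.** Our two lower bounds for arbitrary prices are short deductions from the vertex counts of Jarník (1926) and Andrews (1963). The idea of analyzing a lattice-free cap through a short dual vector appears in Bárány and Larman (1998). The closest geometric result we know is due to Lachaud, Coeurjolly, and Roussillon (2026). They show that the facet normals of the convex hull of a smooth convex body digitized at mesh $h$ have error $O(h^{1/2})$, and that this is tight in the worst case. That bound corresponds to our $T^{-1/2}$. We obtain matching upper and lower bounds in each direction separately, for a budget set that is a random polytope, together with a lower bound for all estimators. Our price design uses a bound on smallest denominators due to Kruyswijk and Meijer (1977).

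**Outline of the paper.** Section 2 describes the two sets of minimizers and Section 3 finds their sizes. Section 4 gives the limits on recovery and the result on welfare. Section 5 solves the design problem and Section 6 concludes. Proofs are in the appendix.

## 2 Two Sets of Minimizers

### 2.1 Data and utility

The consumption space $X=\{x_0,\dots,x_K\}\subset\mathbb R^L$ consists of $K+1$ distinct bundles, where $K\ge2$ is fixed throughout. In *discrete choice*, $L=K$, $x_0=0$, and the other bundles are the coordinate vectors. A dataset is $D=(p^t,x^t)_{t\le T}$ with $p^t\in\mathbb R^L_{++}$ and $x^t\in X$.

A utility function is a vector $u\in\mathbb R^K$, with the convention $u_0=0$. We write $|\cdot|$ for the Euclidean norm. Additive preferences do not depend on scale, so we compare nonzero utilities by
$$d(u,u')=\left|\frac u{|u|}-\frac{u'}{|u'|}\right|.$$
The *width* of a set of nonzero utilities is its diameter under $d$. The uniform probability measure on the unit sphere of $\mathbb R^K$ is denoted $\sigma$.

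The *count* of a sequence in $X^T$ is the vector $m\in\mathbb Z^K$ whose entry $m_k$ is the number of times $x_k$ occurs, for $k=1,\dots,K$. The additive utility of the sequence is $u\cdot m$. Let $E_T(m)$ be the least cost, at prices $p^1,\dots,p^T$, of a sequence with count $m$. Set $E_T(m)=\infty$ if there is no such sequence. Let
$$G_T(u)=\sum_{t\le T}\max_{0\le k\le K}(u_k-p^t\cdot x_k)=\max_m\{u\cdot m-E_T(m)\}.$$

### 2.2 The two measures

Let $n$ be the count of the observed choices and let $Y=\sum_tp^t\cdot x^t$. Then $\mathrm{TMP}=Y-E_T(n)$. Wasted quasilinear utility and additive cost inefficiency under $u$ are
$$\bar Q(u)=G_T(u)-(u\cdot n-Y),\qquad \bar A(u)=Y-\min\{E_T(m):u\cdot m\ge u\cdot n\}.$$
Theorem 2.2 of LPQ states that, for every dataset, both functions attain their minimum and that this minimum is TMP. The sets of minimizers are therefore nonempty and equal
$$\mathcal Q=\{v:\ E_T(n+z)-E_T(n)\ge v\cdot z\ \text{ for all }z\in\mathbb Z^K\},\tag2$$
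$$\mathcal A=\{u:\ u\cdot z<0\ \text{ for all }z\in\mathbb Z^K\text{ with }E_T(n+z)<E_T(n)\}.\tag3$$
So $\mathcal A$ is a cone containing $\mathcal Q$. Both sets depend on the choices only through $n$. We write $\mathcal Q(n)$ or $\mathcal Q(D)$ when the dependence matters.

### 2.3 The two consumers

A *quasilinear consumer* with utility $v$ maximizes $v_k-p^t\cdot x_k$ in each period. Her utility lies in $\mathcal Q$.

An *additive consumer* with utility $u$ and budget $B$ maximizes $u\cdot m$ over sequences costing at most $B$. She breaks ties first by lowest cost and then by a fixed ordering of $X^T$. If nothing is affordable she buys the first cheapest sequence, a case that plays no role below. Her dataset has $\mathrm{TMP}=0$ and her utility lies in $\mathcal A$.

## 3 The Size of the Two Sets

### 3.1 Prices and interior choices

**Assumption 1.** The prices $(p^t)$ are stationary and their $\beta$-mixing coefficients decay geometrically. Their distribution $\mu$ has finite mean. It is concentrated on a connected open set $P\subseteq\mathbb R^L_{++}$, on which it has a positive continuous density. For $j\ne k$, the variable $p\cdot(x_j-x_k)$ has a bounded density.

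The coefficient $\beta(g)$ is the total variation distance between the joint law of $(p^t)_{t\le0}$ and $(p^t)_{t\ge g}$ and the product of their laws. Independent draws from the uniform distribution on a box satisfy the assumption.

**Definition 1.** A dataset is *$\eta$-interior* if each of the $K+1$ alternatives is chosen at least $\eta T$ times and some $v\in\mathcal Q$ has $|v|\ge\eta$.

The second condition excludes data whose best quasilinear fit is close to complete indifference, where the direction of utility has little meaning.

Put $r_T=(\log T)^2/T$. A statement holds *eventually* if, almost surely, it holds for all sufficiently large $T$.

### 3.2 The width theorem

**Theorem 3.1.** *Suppose Assumption 1 holds and let $\eta>0$. There are constants $c,C>0$ such that, eventually, every $\eta$-interior dataset with prices $p^1,\dots,p^T$ has the following properties.*

1. *The Euclidean diameter of $\mathcal Q$ is at most $Cr_T$.*
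2. *The set $\mathcal A$ does not contain $0$, and*
$$c\,\rho_T(u)\le\operatorname{width}(\mathcal A)\le C\rho_T(u)\qquad\text{for every }u\in\mathcal A.$$

The theorem holds simultaneously for all interior choice sequences, so it needs no model of mistakes. Shape restrictions do not narrow $\mathcal A$. The proof shows that eventually all its elements extend to concave, continuous, strictly increasing functions.

The next result describes the rate. Call $u$ *badly approximable* if, for some $\kappa>0$, we have $\operatorname{dist}(q,\mathbb Ru)\ge\kappa|q|^{-1/(K-1)}$ for all nonzero $q\in\mathbb Z^K$. An example is $(1,\sqrt2)$, because $|q_2^2-2q_1^2|\ge1$.

**Proposition 3.1.** *The following hold, with constants $c,C$ depending only on $K$.*

1. *For all $u\ne0$ and $T\geq1$, $\ cT^{-K/(K+1)}\le\rho_T(u)\le T^{-1/2}$.*
2. *If $u$ is proportional to a nonzero integer vector $q$, then $\rho_T(u)\ge(|q|T)^{-1/2}$.*
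3. *If $u$ is badly approximable, then $\rho_T(u)=O(T^{-K/(K+1)})$.*
4. *For all $s>0$, $\ \sigma\{u:\rho_T(u)\ge sT^{-K/(K+1)}\}\le Cs^{-(K+1)}$. For $\sigma$-almost every $u$, $\ \rho_T(u)=O(T^{-K/(K+1)}\log T)$.*

Item 1 and Theorem 3.1 show that $\mathcal A$ is wider than $\mathcal Q$ by a factor of at least order $T^{1/(K+1)}/(\log T)^2$. Under Assumption 1, then, the two sets of minimizers fail to agree up to scale in every sufficiently long $\eta$-interior dataset.

## 4 Limits on Recovery

An *estimator* is a measurable map $\phi$ from datasets to nonzero utilities. It may depend on the budget and on the law of prices.

### 4.1 Random prices

Fix a per-period income $I$. Let $D_T(u)$ be the dataset generated by the additive consumer with utility $u$ and budget $IT$.

**Definition 2.** The pair $(u,I)$, with $|u|=1$, is *regular* if some positive multiple $v$ of $u$ has the following property. At a price drawn from $\mu$, the quasilinear consumer with utility $v$ chooses each alternative with positive probability and has expected expenditure $I$.

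Every nonzero $v$ under which all alternatives have positive probability gives rise to a regular pair.

**Theorem 4.1.** *Suppose Assumption 1 holds and $(u,I)$ is regular. Let $N_T$ be the set of unit vectors within distance $\rho_T(u)$ of $u$. There is a constant $C$ for which the following hold.*

1. *Eventually, $d(v,u')\le C\rho_T(u)$ for all $u'\in N_T$ and all $v\in\mathcal Q(D_T(u'))$.*
2. *For every sequence of estimators $\phi_T$ and every $\varepsilon>0$,*
$$\liminf_{T\to\infty}\ \sup_{u'\in N_T}\ \Pr\Big[d\big(\phi_T(D_T(u')),u'\big)>\varepsilon\rho_T(u)\Big]\ \ge\ 1-C\varepsilon.$$

Thus $\rho_T(u)$ is the local minimax rate, and any selection from $\mathcal Q$ attains it without knowledge of $u$, $I$, or $\mu$.

Item 2 does not follow from the width of $\mathcal A$ alone. A researcher who knows the budget also knows how much money was left over, and so can exclude more utilities. The proof constructs an arc of utilities, with length of order $\rho_T(u)$ and independent of the prices, along which only a bounded number of different datasets are generated.

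### 4.2 Arbitrary prices

The next bound needs no assumption on prices or interiority.

**Theorem 4.2.** *Fix any $T\ge1$, any prices $p^1,\dots,p^T$, and any budget. Let $D(u)$ be the dataset of the additive consumer with utility $u$. For every estimator $\phi$ and every $\varepsilon>0$,*
$$\sigma\big\{u:\ d(\phi(D(u)),u)\le\varepsilon T^{-K/(K+1)}\big\}\le C\varepsilon^{K-1},$$
*where $C$ depends only on $K$.*

### 4.3 Welfare

LPQ bound a utility difference by its extreme values over minimizers of $\bar Q$. Say that $u$ *passes the welfare bounds* if there is a $\lambda>0$ with
$$\inf_{v\in\mathcal Q}v_k\le\lambda u_k\le\sup_{v\in\mathcal Q}v_k\qquad\text{for all }k.$$
The factor $\lambda$ allows any conversion of utility into money.

**Proposition 4.1.** *Suppose Assumption 1 holds and $(u,I)$ is regular. There are a constant $C$ and a neighborhood $N$ of $u$ in the unit sphere such that, eventually, the following hold.*

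1. *For all $s>0$, the set of $u'\in N$ for which some $v\in\mathcal Q(D_T(u'))$ has $d(v,u')>sT^{-K/(K+1)}$ has $\sigma$-measure at most $Cs^{-(K+1)}$.*
2. *The set of $u'\in N$ that pass the welfare bounds computed from their own data $D_T(u')$ has $\sigma$-measure at most*
$$C\left(\frac{(\log T)^2}{T^{1/(K+1)}}\right)^{K-1}.$$

Item 1 shows that random prices attain the bound of Theorem 4.2. Item 2 concerns consumers who optimize exactly and cannot be money pumped. It shows that the hypothesis behind the welfare bounds, that the true utility lies in $\mathcal Q$, cannot be weakened to membership in $\mathcal A$.

## 5 Choosing the Prices

Under random prices, utilities near simple rational ratios are the hardest to recover. An experimenter who sets prices can do better in the worst case. Consider discrete choice and define
$$\mathcal R_T=\inf_{p^1,\dots,p^T,\ B,\ \phi}\ \ \sup_{u\in[1,2]^K}d\big(\phi(D(u)),u\big),$$
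where $D(u)$ is the dataset of the additive consumer with utility $u$ and budget $B$.

**Theorem 5.1.** *In discrete choice with $K\ge2$ products there are constants $c,C>0$, depending only on $K$, such that*
$$cT^{-2/3}\le\mathcal R_T\le CT^{-2/3}\qquad\text{for all }T\ge1.$$
*For large $T$ the upper bound is attained by an explicit design together with any selection from $\mathcal Q$.*

The design uses product 1 as a currency by offering it many times at price 1. To learn whether $u_k/u_1$ exceeds a fraction $m/\ell$, it offers product $k$ at price $m/\ell$ in $\ell$ periods. The consumer can then exchange $m$ units of product 1 for $\ell$ units of product $k$ at no cost. The question takes $\ell$ periods to ask, so the design uses the fraction with the smallest denominator in each short interval.

## 6 Conclusion

The identity $Q=A=\mathrm{TMP}$ holds on every consumption space, but with indivisible goods the two minimization problems carry different amounts of information about preferences. For a fixed number of alternatives, smooth mixing prices, and interior choices, the additive model reveals a utility $u$ at exactly the rate $\rho_T(u)$. Better estimators cannot improve this rate. In discrete choice, better prices can improve the worst case from $T^{-1/2}$ to $T^{-2/3}$ and no further. Our constants depend on $K$, and we have not treated a number of alternatives that grows with $T$.

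# Appendix

## A Proofs

Unnumbered constants $c,C>0$ may change from line to line. They depend only on $X$, the law of prices, and the fixed parameters of the statement being proved.

### A.1 The curvature of expenditure

Assumption 1 is in force in this subsection. Let $\mu_T$ be the empirical distribution of $p^1,\dots,p^T$. Let $\mathcal S$ be the class of Boolean combinations of at most $2(K+1)^2$ half-spaces of $\mathbb R^L$.

**Lemma 1.** *Eventually, $\tfrac12\mu(S)-Cr_T\le\mu_T(S)\le2\mu(S)+Cr_T$ for all $S\in\mathcal S$.*

*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1). Suppose a class of sets cuts at most $s$ subsets out of any $2N$ points, and put $\kappa=\log(4s/\delta)$. For $N$ independent draws from $\mu$, with empirical distribution $\tilde\mu$, each of
$$\mu(S)-\tilde\mu(S)\le2\sqrt{\mu(S)\kappa/N},\qquad\tilde\mu(S)-\mu(S)\le2\sqrt{\tilde\mu(S)\kappa/N}$$
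holds for all $S$ in the class with probability at least $1-\delta$.

For $\mathcal S$, the number $s$ is polynomial in $N$. Using $2\sqrt{xy}\le x/2+2y$, we conclude that for $N\le T$, with probability at least $1-T^{-3}$,
$$\tfrac12N\mu(S)-C\log T\le N\tilde\mu(S)\le2N\mu(S)+C\log T\quad\text{for all }S\in\mathcal S.$$
Choose an integer $g=O(\log T)$ with $T\beta(g)\le T^{-3}$ and split the periods into residue classes modulo $g$. The prices in each class have a joint law within total variation $T\beta(g)$ of independent draws. Adding the displayed inequalities over the classes gives the claim, except with probability $2gT^{-3}$. Apply the Borel–Cantelli lemma. ∎

For $0\le k\le K$, let $s_k(v)$ be the $\mu$-probability that $k$ maximizes $v_k-p\cdot x_k$. Ties lie in finitely many hyperplanes and have probability zero, so $s_k$ is continuous. For $\eta>0$ the set
$$V_\eta=\{v:s_k(v)\ge\eta\text{ for all }k\}$$
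is therefore closed. It is also bounded, because $s_k(v)\le\mu\{p\cdot(x_k-x_0)\le v_k\}$ and $s_0(v)\le\mu\{p\cdot(x_k-x_0)\ge v_k\}$ for $k\geq1$.

For a nonempty proper subset $J$ of $\{0,\dots,K\}$ put
$$g_{v,J}(p)=\max_{k\notin J}(v_k-p\cdot x_k)-\max_{j\in J}(v_j-p\cdot x_j).$$

**Lemma 2.** *For each $\eta>0$ there are $c,h_0>0$ such that $\mu\{0<g_{v,J}<h\}\ge ch$ for all $v\in V_\eta$, all $J$, and all $h\in(0,h_0]$.*

*Proof.* Fix $v\in V_\eta$ and $J$. The function $g_{v,J}$ takes both signs on $P$, and its zero set has empty interior. Consider the points of $P$ near which it is everywhere nonnegative, and the points near which it is everywhere nonpositive. These two sets are open, nonempty, and disjoint, so they do not cover the connected set $P$. Hence $g_{v,J}$ takes both signs in the interior of some closed ball $F\subset P$.

By continuity, $F$ contains a small ball $F'$ and a translate $F'+y$ with the following property. For some $h_1>0$ and all $v'$ near $v$, we have $g_{v',J}<0$ on $F'$ and $g_{v',J}>h_1$ on $F'+y$.

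These functions are Lipschitz in $p$ with constant $\Lambda=2\max_k|x_k|$. So for $h\le h_1$, every line parallel to $y$ through $F'$ meets $F\cap\{0<g_{v',J}<h\}$ in a set of length at least $h/\Lambda$. The density is bounded below on $F$, and Fubini's theorem gives the bound for all $v'$ near $v$. Compactness of $V_\eta$ completes the proof. ∎

Given a count $n$ and $v\in\mathcal Q(n)$, define
$$R(z)=E_T(n+z)-E_T(n)-v\cdot z,\qquad z\in\mathbb Z^K.$$
By (2), $R\ge0$.

**Lemma 3.** *Fix $\eta>0$. Eventually the following holds for every count $n$ in which all $K+1$ alternatives occur at least $\eta T$ times, and every $v\in\mathcal Q(n)$. We have $v\in V_{\eta/4}$, hence $|v|\le C$. The diameter of $\mathcal Q(n)$ is at most $Cr_T$. Moreover,*
$$R(z)\ge c|z|^2/T-CTr_T^2\qquad\text{for all }z\in\mathbb Z^K,\tag4$$
$$R(z)\le C|z|^2/T+CTr_T^2\qquad\text{for all }z\in\mathbb Z^K\text{ with }|z|\le cT.\tag5$$

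*Proof.* Let $(x_{k_t})_{t\le T}$ be a cheapest sequence with count $n$. Since $v\in\mathcal Q(n)$, we have $G_T(v)=v\cdot n-E_T(n)$. So $k_t$ maximizes $v_k-p^t\cdot x_k$ for every $t$. Lemma 1 gives $\eta\le2s_k(v)+Cr_T$ for each $k$, and hence $v\in V_{\eta/4}$.

For $y\in\mathbb R^K$, with $y_0=0$, define the convex function
$$\Delta(y)=G_T(v+y)-G_T(v)-y\cdot n=\sum_t\Delta_t(y),$$
where
$$\Delta_t(y)=\max_k(v_k+y_k-p^t\cdot x_k)-(v_{k_t}+y_{k_t}-p^t\cdot x_{k_t}).$$

*Upper bound on $\Delta$.* Each $\Delta_t(y)$ lies in $[0,2|y|]$. It vanishes unless $p^t$ lies in one of the slabs $|v_j-v_k-p\cdot(x_j-x_k)|\le2|y|$ with $j\neq k$. Each slab has $\mu$-measure at most $C|y|$. By Lemma 1,
$$\Delta(y)\le CT(|y|^2+r_T^2).\tag6$$

*Lower bound on $\Delta$.* Let $y\ne0$ and $h=|y|/(2K^{3/2})$. The numbers $y_0,\dots,y_K$ span an interval of length at least $|y|/\sqrt K$. When they are sorted, two consecutive ones therefore differ by at least $2h$. Let $J$ be the set of indices above this gap.

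If $0<g_{v,J}(p^t)<h$, then $k_t\notin J$, and switching to the best alternative in $J$ shows that $\Delta_t(y)\ge h$. Lemmas 1 and 2 give $\Delta(y)\ge hT(ch-Cr_T)$ when $h\le h_0$. So there are positive constants $c_1,C_1,\delta_1$ with
$$\Delta(y)\ge c_1T|y|^2\ \text{ if }C_1r_T\le|y|\le\delta_1,\qquad\Delta(y)\ge c_1\delta_1T|y|\ \text{ if }|y|\ge\delta_1.\tag7$$
The second inequality follows from the first by convexity and $\Delta(0)=0$. Since $v+y\in\mathcal Q(n)$ exactly when $\Delta(y)=0$, the diameter of $\mathcal Q(n)$ is at most $2C_1r_T$.

*Duality.* For every $m\in\mathbb Z^K$,
$$E_T(m)=\sup_{v'}\{v'\cdot m-G_T(v')\}.$$
If $m$ is the count of some sequence, the inequality $\ge$ follows from the definition of $G_T$, and equality holds at any element of the nonempty set $\mathcal Q(m)$. Otherwise both sides are infinite. To see this, send $v'_k\to-\infty$ if $m_k<0$, and send all entries of $v'$ to $+\infty$ together if $\sum_km_k>T$. Substituting $v'=v+y$ gives
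$$R(z)=\sup_y\{y\cdot z-\Delta(y)\}.$$
Taking $y=z/(2CT)$, with $C$ as in (6), proves (4). If $|z|\le c_1\delta_1T$, then (7) and $\Delta\ge0$ bound the supremum by $\max\{C_1r_T|z|,\ |z|^2/(4c_1T)\}$. This proves (5). ∎

### A.2 Section 3 Proofs

**Proof of Proposition 3.1.** Take $|u|=1$. The upper bound in item 1 holds because $|q|\ge1$.

For the lower bound let $H=MT^{K/(K+1)}$ with $M\ge1$. Consider the cylinder
$$\{q\in\mathbb R^K:\ |q\cdot u|\le H^2/(2T),\ \operatorname{dist}(q,\mathbb Ru)\le H/(2T)\}.$$
Its volume is $cH^{K+1}/T^K=cM^{K+1}$, which exceeds $2^K$ for a suitable $M$ depending only on $K$. By Minkowski's theorem it contains a nonzero integer vector $q$. This vector has $|q|\le H^2/T$, so $1/\rho_T(u)\le H$.

Item 2 is immediate from (1). For the remaining items, note that $\rho_T(u)\ge\delta$ holds exactly when some nonzero $q\in\mathbb Z^K$ satisfies
$$|q|\le\frac1{\delta^2T},\qquad\operatorname{dist}(q,\mathbb Ru)\le\frac1{\delta T}.\tag8$$
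If $u$ is badly approximable, (8) implies $\kappa(\delta^2T)^{1/(K-1)}\le1/(\delta T)$. That is, $\delta^{K+1}T^K\le\kappa^{-(K-1)}$, which proves item 3.

For fixed $q$, the second condition in (8) holds on a set of $\sigma$-measure at most $C(\delta T|q|)^{-(K-1)}$. Also $\sum_{0<|q|\le N}|q|^{-(K-1)}\le CN$. Summing over $q$ gives
$$\sigma\{\rho_T\ge\delta\}\le C\delta^{-(K+1)}T^{-K},$$
which is the first claim of item 4. For the second, apply the Borel–Cantelli lemma along $T=2^i$ with $s=i$, and use that $\rho_T$ decreases in $T$. ∎

**Lemma 4.** *If $d(u,u')\le M\rho_T(u)$, then $\rho_T(u)/(1+M)\le\rho_T(u')\le(1+M)\rho_T(u)$.*

*Proof.* Let $q$ attain the minimum in (1) for $u$. Then $|q|\le1/(\rho_T(u)^2T)$ and $\operatorname{dist}(q,\mathbb Ru')\le\operatorname{dist}(q,\mathbb Ru)+|q|\,d(u,u')$. Hence, for all nonzero $u$ and $u'$,
$$\frac1{\rho_T(u')}\le\frac1{\rho_T(u)}+\frac{d(u,u')}{\rho_T(u)^2}.$$
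This gives the lower bound. It also implies $\rho_T(u')\ge\rho_T(u)-d(u,u')$. Exchanging $u$ and $u'$ in that inequality gives the upper bound. ∎

For a unit vector $e$ we use the notation
$$\rho=\rho_T(e),\qquad a=\rho^2T,\qquad b=\rho T.$$
Proposition 3.1 gives the following relations, uniformly in $e$:
$$a=\rho b=b^2/T,\qquad\rho\le T^{-1/2},\qquad b\le\sqrt T,\qquad Tr_T=o(b),\qquad Tr_T^2=o(a).\tag9$$

**Lemma 5.** *Let $e$ be a unit vector.*

1. *For every $y\in\mathbb R^K$ there is a $z\in\mathbb Z^K$ with $|e\cdot(z-y)|\le Ka$ and $|z-y|\le Kb$.*
2. *There are $q\in\mathbb Z^K$ and a unit vector $w\perp e$ such that, for every $z\in\mathbb R^K$,*
$$|q\cdot z|\le|e\cdot z|/a+|z|/b,$$
*and $q\cdot z\ne0$ whenever $(e\cdot z)(w\cdot z)<0$.*

*Proof.* Let $\Gamma$ be the symmetric linear map that multiplies $e$ by $a$ and every vector orthogonal to $e$ by $b$. Since $a\le b$, every nonzero integer vector $q$ satisfies
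$$|\Gamma q|\ge\max\{a|q|,\ b\operatorname{dist}(q,\mathbb Re)\}\ge1,$$
where the last inequality follows from (1).

The lattices $\Gamma^{-1}\mathbb Z^K$ and $\Gamma\mathbb Z^K$ are dual. By Banaszczyk (1993, Theorem 2.2), the covering radius of a lattice in $\mathbb R^K$ times the length of a shortest nonzero dual vector is at most $K/2$. So for each $y$ there is an integer vector $z$ with $|\Gamma^{-1}(z-y)|\le K/2$. This proves item 1.

For item 2, let $q$ attain the minimum in (1), with its sign chosen so that $q\cdot e\ge0$. Write $q=\alpha e-\alpha' w$ with $\alpha,\alpha'\ge0$ and $w\perp e$ a unit vector. Then $\alpha\le1/a$ and $\alpha'\le1/b$, and they are not both zero. Both claims follow from $q\cdot z=\alpha(e\cdot z)-\alpha'(w\cdot z)$. ∎

**Proof of Theorem 3.1.** Item 1 is part of Lemma 3. For item 2, take $v\in\mathcal Q$ with $\eta\le|v|\le C$. Put $e=v/|v|$ and use the notation above.

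*Step 1. Every $u\in\mathcal A$ is nonzero and has $d(u,e)\le C\rho$.*

Write $u=\alpha e+\alpha' w$ with $\alpha'\ge0$ and $w\perp e$ a unit vector. Let $M>K$ be a constant to be chosen. Item 1 of Lemma 5, applied to $y=2Kb\,w-Ma\,e$, gives an integer vector $z$ with
$$w\cdot z\ge Kb,\qquad-(M+K)a\le e\cdot z\le-(M-K)a,\qquad|z|\le3Kb+Ma.$$
For large $T$ we have $|z|\le4Kb$. Then (5) and (9) give $R(z)\le C_2a$, where $C_2$ does not depend on $M$. With $M=K+2C_2/\eta$,
$$E_T(n+z)-E_T(n)=v\cdot z+R(z)\le-2C_2a+C_2a<0.$$
By (3), $u\cdot z<0$. This forces $\alpha>0$ and
$$d(u,e)\le\frac{\alpha'}\alpha<\frac{|e\cdot z|}{w\cdot z}\le\frac{M+K}K\rho.$$

*Step 2. The width of $\mathcal A$ is at least $c\rho$.*

Now take $q$ and $w$ from item 2 of Lemma 5. Let $\tau=\gamma\rho$, where $\gamma\in(0,1)$ is a small constant. We claim that $e+\tau w\in\mathcal A$.

Suppose not. Then some integer vector $z$ has $v\cdot z+R(z)<0$ and $(e+\tau w)\cdot z\ge0$. Since $R\ge0$, it follows that
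$$e\cdot z<0<w\cdot z,\qquad|e\cdot z|\le\tau|z|.$$
By Lemma 5, $q\cdot z$ is a nonzero integer. On the other hand, (4) gives
$$c|z|^2/T-CTr_T^2\le R(z)<|v|\,\tau|z|,$$
so $|z|\le C_3(\gamma b+Tr_T)$ with $C_3$ independent of $\gamma$. By Lemma 5 and (9),
$$|q\cdot z|\le\Big(\frac{\gamma\rho}a+\frac1b\Big)|z|\le\frac{2|z|}b\le2C_3\gamma+o(1).$$
For $\gamma\le1/(4C_3)$ and large $T$ this is less than 1, a contradiction. So $\mathcal A$ contains both $e$ and $e+\tau w$, and its width is at least $\tau/2$.

*Step 3. Conclusion.*

Steps 1 and 2 place the width between $c\rho_T(e)$ and $C\rho_T(e)$. By Step 1 and Lemma 4, $\rho_T(u)$ is within constant factors of $\rho_T(e)$ for every $u\in\mathcal A$. ∎

We also verify the remark on shape restrictions. By Step 1, each $u\in\mathcal A$ has a positive multiple $v'$ within $CT^{-1/2}$ of the compact set $V_{\eta/4}$. For large $T$, all $s_k(v')$ are therefore positive. So each $x_k$ is optimal under $v'$ at some price $p_k\in\mathbb R^L_{++}$. The function $x\mapsto\min_k\{v'_k+p_k\cdot(x-x_k)\}$ is then a concave, continuous, strictly increasing extension of $v'$.

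### A.3 Section 4 Proofs

**Lemma 6.** *Suppose Assumption 1 holds and $(u,I)$ is regular. There are $\eta,\delta>0$ such that, eventually, $D_T(u')$ is affordable and $\eta$-interior for every unit vector $u'$ with $|u'-u|\le\delta$.*

*Proof.* Let $v$ be as in Definition 2 and let $n$ be the count of the quasilinear consumer with utility $v$. Then $v\in\mathcal Q(n)$ and her expenditure is $E_T(n)$. By the ergodic theorem, almost surely her choice frequencies converge to the positive numbers $s_k(v)$ and $E_T(n)/T\to I$. So Lemma 3 applies to $(n,v)$.

Let $z_\theta$ be an integer vector nearest to $-\theta Tv$. By (5) there is a constant $\theta_0>0$ such that, for each fixed $\theta\in(0,\theta_0]$, eventually
$$E_T(n+z_\theta)\le E_T(n)-\tfrac12\theta|v|^2T.\tag{10}$$
Take $\delta\le\theta_0$. Then the count $n+z_\delta$ is eventually affordable.

Let $n+z$ be the count of $D_T(u')$. Optimality gives $u'\cdot z\ge u'\cdot z_\delta$. Since $|z|\le2T$,
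$$u\cdot z\ge-|z_\delta|-\delta|z|\ge-C\delta T.$$
Hence $R(z)\le IT-E_T(n)-v\cdot z\le C\delta T$ eventually, and (4) gives $|z|\le C\sqrt\delta\,T$. The constants here do not depend on $\delta$.

Choose $\delta$ so small that $|z|\le\theta_0|v|T/4$ and each alternative $k$ occurs at least $s_k(v)T/2$ times in $D_T(u')$. Let $v'\in\mathcal Q(n+z)$. Using (2), (10), and $E_T(n+z)\ge E_T(n)+v\cdot z$,
$$v'\cdot(z_{\theta_0}-z)\le E_T(n+z_{\theta_0})-E_T(n+z)\le-\tfrac14\theta_0|v|^2T.$$
Since $|z_{\theta_0}-z|\le2\theta_0|v|T$ for large $T$, we obtain $|v'|\ge|v|/8$. ∎

**Proof of Theorem 4.1.** Since $\rho_T(u)\to0$, Lemma 6 eventually covers all $u'\in N_T$. The set $\mathcal A$ of the dataset $D_T(u')$ contains both $u'$ and $\mathcal Q$. Item 1 follows from Theorem 3.1 and Lemma 4.

For item 2, apply Lemma 5 with $e=u$ to obtain $\rho,a,b,q,w$. None of these depends on the prices. Put
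$$u_\tau=u+\tau w,\qquad0<\tau\le\rho.$$
The direction of each $u_\tau$ lies in $N_T$. Let $n$ be the count of $D_T(u)$, and take $v\in\mathcal Q(n)$ with $\eta\le|v|\le C$. By item 1, $v=|v|(u+\xi)$ with $|\xi|\le C\rho$. Let $R$ be defined from $(n,v)$. The claims in Steps 1–3 hold eventually.

*Step 1. The unspent money $IT-E_T(n)$ is at most $Ca$.*

Item 1 of Lemma 5 with $y=2Ka\,u$ gives an integer vector $z$ with $Ka\le u\cdot z\le3Ka$ and $|z|\le3Kb$. The count $n+z$ has higher utility than $n$, so it is unaffordable. By (5) and (9),
$$IT-E_T(n)<v\cdot z+R(z)\le C(a+\rho b)\le Ca.$$

*Step 2. If $n+z$ is the count of $D_T(u_\tau)$, then $|q\cdot z|\le M$ for a constant $M$.*

Affordability and Step 1 give
$$v\cdot z+R(z)\le Ca.\tag{11}$$
Optimality gives $u_\tau\cdot z\ge0$. Hence $u\cdot z\ge-\rho|z|$ and $v\cdot z\ge-C\rho|z|$. Combining this with (4), (9), and (11),
$$c|z|^2/T\le Ca+C\rho|z|.$$
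Since $aT=b^2$ and $\rho T=b$, it follows that $|z|\le Cb$.

Therefore $u\cdot z\ge-Ca$. Also (11) gives $u\cdot z=v\cdot z/|v|-\xi\cdot z\le Ca$. Item 2 of Lemma 5 now bounds $|q\cdot z|$ by a constant.

*Step 3. The utilities $u_\tau$ generate at most $2M+1$ datasets.*

By Step 2 it suffices to show that the integer $q\cdot z$ determines the dataset. Suppose $u_\tau$ and $u_{\tau'}$ give the same value. Let $\zeta$ be the first count minus the second. Then $q\cdot\zeta=0$, so Lemma 5 gives $(u\cdot\zeta)(w\cdot\zeta)\ge0$.

Since $\tau,\tau'>0$, the numbers $u_\tau\cdot\zeta$ and $u_{\tau'}\cdot\zeta$ are both positive, both negative, or both zero. Each consumer can afford the other's purchases, so $u_\tau\cdot\zeta\ge0\ge u_{\tau'}\cdot\zeta$. Both numbers are therefore zero. Both sequences are optimal for both consumers, and the common tie-breaking rule forces the sequences to coincide.

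*Step 4. Averaging over $\tau$.*

The conclusion of Step 3 holds on an event whose probability tends to 1. On that event $\phi_T(D_T(u_\tau))$ takes at most $2M+1$ values as $\tau$ varies. Since $d(u_\tau,u_{\tau'})\ge|\tau-\tau'|/2$, each value is within $\varepsilon\rho$ of $u_\tau$ only for $\tau$ in an interval of length at most $4\varepsilon\rho$. By Fubini's theorem,
$$\frac1\rho\int_0^\rho\Pr\big[d(\phi_T(D_T(u_\tau)),u_\tau)\le\varepsilon\rho\big]\,d\tau\le4(2M+1)\varepsilon+o(1).$$
This proves item 2. ∎

**Lemma 7.** *For $K\ge2$ and $T\geq1$, a polytope with vertices in $\{0,\dots,T\}^K$ has at most $CT^{K(K-1)/(K+1)}$ vertices, where $C$ depends only on $K$.*

*Proof.* By Andrews (1963), a polytope in $\mathbb R^j$, $j\ge2$, with integer vertices and volume $V>0$ has at most $C_jV^{(j-1)/(j+1)}$ vertices. Suppose our polytope has dimension $j\ge2$. Its affine hull projects injectively onto some set of $j$ coordinates. The image has integer vertices, the same number of vertices, and volume at most $T^j$. The exponent $j(j-1)/(j+1)$ increases with $j$, so the bound follows. A polytope of dimension 0 or 1 has at most two vertices. ∎

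**Proof of Theorem 4.2.** If nothing is affordable, all utilities generate the same dataset. Otherwise consider the convex hull of the affordable counts. For $\sigma$-almost every $u$, the function $m\mapsto u\cdot m$ has a unique maximizer on this polytope. The maximizer is a vertex, and it determines the dataset through the tie-breaking rule.

In either case, by Lemma 7, $\phi(D(u))$ takes at most $CT^{K(K-1)/(K+1)}$ values outside a null set. Each value is within $\varepsilon T^{-K/(K+1)}$ of a set of $u$ of measure at most $C(\varepsilon T^{-K/(K+1)})^{K-1}$. Multiplying the two bounds proves the theorem. ∎

**Proof of Proposition 4.1.** Let $N$ and $\eta$ be given by Lemma 6. By Theorem 3.1, eventually $d(v,u')\le C\rho_T(u')$ for all $u'\in N$ and $v\in\mathcal Q(D_T(u'))$. Item 1 follows from item 4 of Proposition 3.1.

For item 2, fix the prices. Let $\phi$ select an element $v\in\mathcal Q$ with $|v|\ge\eta$ from each $\eta$-interior dataset, and define it arbitrarily on other datasets. If $u'\in N$ passes the welfare bounds, then for some $\lambda>0$,
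$$|\lambda u'-v|\le\sqrt K\operatorname{diam}\mathcal Q\le Cr_T.$$
Hence $d(v,u')\le2|\lambda u'-v|/|v|\le Cr_T$. Apply Theorem 4.2 with $\varepsilon=Cr_TT^{K/(K+1)}$. ∎

### A.4 Section 5 Proofs

The following estimate is essentially that of Kruyswijk and Meijer (1977). We prove the form we need.

**Lemma 8.** *Let $J\ge2$ be an integer. For $0\le j<3J$, let $m_j/\ell_j$ be a fraction with least denominator in the open interval $(j/J,(j+1)/J)$. Then $\sum_j\ell_j\le CJ^{3/2}$ for an absolute constant $C$.*

*Proof.* Fix an integer $N\ge1$. List in increasing order the reduced fractions in $[0,3]$ with denominator at most $N$. Consecutive fractions with denominators $\ell\le\ell'$ satisfy $\ell+\ell'>N$, and the gap between them has length $1/(\ell\ell')\le2/(\ell N)$.

If $\ell_j>N$, then interval $j$ lies inside such a gap, which must have $\ell\le2J/N$. There are at most $4\ell$ fractions with denominator $\ell$, and each borders at most two gaps. The relevant gaps therefore have total length at most
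$$\sum_{\ell\le2J/N}8\ell\cdot\frac2{\ell N}\le\frac{32J}{N^2}.$$
It follows that
$$\sum_j\ell_j=\sum_{N\ge0}\#\{j:\ell_j>N\}\le3J+\sum_{N\ge1}\min\{3J,\ 32J^2/N^2\}\le CJ^{3/2}.\qquad∎$$

**Proof of Theorem 5.1.**

*Step 1. The lower bound.*

Fix prices and a budget, and consider $u_\theta=(1,\theta,\dots,\theta)$ for $\theta\in[1,2]$. The utility of a count $m$ depends only on the pair $(m_1,\ m_2+\dots+m_K)$. By Lemma 7, the convex hull of the affordable pairs has at most $CT^{2/3}$ vertices.

So there is an interval of values of $\theta$, of length at least $cT^{-2/3}$, on which a single vertex is the unique maximizer. All these consumers have the same optimal sequences and generate the same dataset. (If nothing is affordable, all consumers do.) Since $d(u_\theta,u_{\theta'})\ge c|\theta-\theta'|$, any estimator has error at least $cT^{-2/3}$ for one of them.

*Step 2. The design.*

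Since $d\le2$, it suffices to treat large $T$. Take the fractions $f_j=m_j/\ell_j$ of Lemma 8. Put $W=(K-1)\sum_jm_j$ and set the budget to $B=2W$. The periods are of three kinds.

- In $3W$ periods, product 1 costs 1.
- For each $k\ge2$ and each $j$, there is a block of $\ell_j$ periods in which product $k$ costs $f_j$.
- The remaining periods are idle.

Every price not specified is $B+1$. Since $m_j<3\ell_j$, at most $10(K-1)\sum_j\ell_j\le CJ^{3/2}$ periods are not idle. So we can take $J=\lfloor cT^{2/3}\rfloor$.

*Step 3. The consumer's choices.*

Let $u\in[1,2]^K$. Buying in every period of every block costs $W$, and the consumer spends any remaining whole units of money on product 1. So she buys between $W$ and $2W$ units of product 1.

If $u_k/u_1>f_j$, she buys at least once in block $(k,j)$. Otherwise she could give up $m_j\le W$ units of product 1 and buy the whole block. This would leave her expenditure unchanged and raise her utility by $\ell_ju_k-m_ju_1>0$.

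If $u_k/u_1<f_j$, she buys nothing in at least one period of the block. Otherwise she could make the reverse exchange, which is feasible because at least $W$ offers of product 1 are unused.

*Step 4. The estimate.*

Her dataset has $\mathrm{TMP}=0$, so every $v\in\mathcal Q$ has $\bar Q(v)=0$. That is, each observed choice is optimal for the quasilinear consumer with utility $v$. Product 1 is both bought and declined at price 1, so $v_1=1$. By Step 3, $v_k\ge f_j$ whenever $f_j<u_k/u_1$, and $v_k\le f_j$ whenever $f_j>u_k/u_1$.

The ratio $u_k/u_1$ lies in $[1/2,2]$, so there are fractions $f_j$ strictly on each side of it within distance $2/J$. Hence $|v_k-u_k/u_1|\le2/J$ for all $k$, and
$$d(v,u)\le4\sqrt K/J\le CT^{-2/3}.\qquad∎$$
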